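# Limits of MIP Duality by Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

### Unlimited Split Cuts, and Lattice Cuts of Dimension 0.99n, Can Leave $2^{n/2-o(n)}$ Subproblems

**Abstract**

Branch-and-cut generates a dual price function for a mixed integer program (MIP), with one term for each terminating subproblem. This paper studies how far cutting planes can reduce the number of these subproblems when exact optimality is to be proved.

For every sufficiently large $n$ we show that there is a bounded rational MIP, with $n$ integer variables and one continuous variable, that needs $2^{n/2-o(n)}$ subproblems. The subproblems may be defined by arbitrary polyhedra. Each may receive any finite number of cuts of any rank, provided that a single cut uses the integrality of at most $n-250\,n\ln\ln n/\ln n$ integer linear forms. This includes Gomory, mixed integer rounding and lift-and-project cuts. Without any cuts, $2n^2 2^{n/2}$ subproblems suffice for the same MIP. The construction is probabilistic, and the LP relaxation has exponentially many vertices.

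The restriction on the cuts is nearly best possible. If $n-o(n/\ln n)$ forms are allowed, then $2^{o(n)}$ subproblems suffice for every bounded feasible rational MIP.

## 1 Introduction

Pachkova (2005), extending Wolsey (1981), showed that a terminating branch-and-cut run with Gomory cuts yields an optimal price function. The function is a maximum over the terminating subproblems, and each of its terms contains a sum over cuts. It is natural to hope that longer sums can make the maximum short. For pure integer and mixed 0-1 problems a single subproblem is indeed enough. Pachkova also suggests studying lift-and-project and mixed integer rounding cuts.

We show that for general MIP this hope fails, even for much stronger cuts. Let $r_\kappa$ be the least number of subproblems that prove optimality when all cuts using the integrality of at most $\kappa$ integer linear forms are free. Thus $r_0$ refers to branching alone, and $r_1$ allows all split cuts. For large $n$, Theorem 3.2 gives a problem with

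$$2^{n/2-o(n)}\le r_\kappa\le r_0\le 2n^2\,2^{n/2}\qquad\text{for all }\kappa\le n-250\,\frac{n\ln\ln n}{\ln n}.$$

On this problem the cuts do not change the exponent at all. Theorem 3.3 shows that the permitted value of $n-\kappa$ is optimal up to a factor of order $\ln\ln n$. The bounds are in terms of the number of integer variables, not the input length.

The optimal solutions of the problem are the points of a randomly shifted random lattice in a ball. The main step is to show that every large set of these points contains a subset that no sequence of cuts can handle.

## 2 MIP Problems

We consider

$$(P_{MIP})\qquad z^*=\max\{cx+dy:\ Ax+By\le b,\ x\in\mathbb Z^n_+,\ y\in\mathbb R^m_+\}.\tag{1}$$

Throughout, the data are rational, the problem is feasible, and the feasible region $R$ of its LP relaxation is bounded.

A nondecreasing function $F$ is an optimal price function if $F(b)=z^*$ and $F(Ax+By)\ge cx+dy$ for all $x\in\mathbb Z^n_+$, $y\in\mathbb R^m_+$. The function generated in Theorem 3.3 of Pachkova (2005) is

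$$F(q)=\max_{t=1,\dots,r}\Big(\pi^tq+\alpha^t+\sum_{s=1}^{\delta(t)}\tilde\pi^t_sG^t_s(q)\Big).\tag{2}$$

Term $t$ comes from the subproblem with $x\in X_t$, where the boxes $X_1,\dots,X_r$ cover $\mathbb Z^n_+$. After the $\delta(t)$ Gomory cuts $G_s^t$ have been added, its LP relaxation is infeasible or has value at most $z^*$.

## 3 The Number of Subproblems

We enlarge both the class of cuts and the class of sets $X_t$.

An inequality is a **$\kappa$-cut** for a polyhedron $R'$ if, for some integer $\kappa\times n$ matrix $\Pi$, it is valid for

$$\{(x,y)\in R':\ \Pi x\in\mathbb Z^\kappa\}.$$

These are the $\kappa$-dimensional lattice cuts of Dash et al. (2020). A $0$-cut is simply an inequality valid for $R'$. Split cuts are $1$-cuts, and hence so are Gomory, mixed integer rounding and lift-and-project cuts. Intersection cuts from $\kappa$ tableau rows and $\kappa$-branch split cuts are $\kappa$-cuts.

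A polyhedron $X\subseteq\mathbb R^n$ is **fathomed by $\kappa$-cuts** if finitely many cuts can be added to $\{(x,y)\in R:x\in X\}$ so that $cx+dy\le z^*$ holds on the resulting, possibly empty, polyhedron. Each cut must be a $\kappa$-cut for the polyhedron obtained so far, and each may use a different matrix $\Pi$. Let $r_\kappa$ be the least number of such polyhedra that cover $\mathbb Z^n_+$. Then

$$r_0\ge r_1\ge\dots\ge r_n=1.$$

A $\kappa$-cut for a polyhedron is also a $\kappa$-cut for every smaller polyhedron. Along any path of a branch-and-cut tree we may therefore impose the branching constraints first and the cuts afterwards. It follows that a terminating run with $\kappa$-cuts has at least $r_\kappa$ terminating subproblems, whatever polyhedral disjunctions on $x$ it uses. In particular, a function (2) generated by branch-and-cut has $r\ge r_1$.

Conversely, LP duality turns a cover counted by $r_0$ into an optimal price function with $r_0$ affine terms, as in Theorem 3.1 of Pachkova (2005).

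Jörg (2007, Theorem 2) showed that $r_0\le2^n$ always holds. The earlier lower bounds are of two kinds.

The first kind shows that cuts alone may fail. Cook et al. (1990) proved this for split cuts, and Dash and Günlük (2013) for $(n-1)$-branch split cuts. Jörg (2007, Theorem 6) proved it for cuts from disjunctions with at most $2^{n-1}+1$ terms. Basu et al. (2012) and Del Pia (2012) characterized finite rank. These results show that some branching is necessary, but not how much is necessary when cuts can also be generated after branching.

The second kind gives exponential bounds on tree size, with cuts either excluded or counted. See Dadush and Tiwari (2020), Basu et al. (2022) and Dey et al. (2023). The 0-1 examples in these papers have $r_1=1$, by the lift-and-project procedure of Balas et al. (1993). We know of no published lower bound on $r_\kappa$ that grows with $n$, even for $\kappa=1$.

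### 3.1 Cutting Plane Framework

Call a finite set $T\subseteq\mathbb Z^n$ with at least two points **$\kappa$-solid** if, for every integer $\kappa\times n$ matrix $\Pi$, the relative interior of $\Pi(\operatorname{conv}T)$ contains an integer point.

The next lemma adapts the argument of Cook et al. (1990), in the form used by Basu et al. (2012, Theorem 4.1).

**Lemma 3.1** *Let the polyhedron $X$ contain a $\kappa$-solid set $T$, each point of which is the $x$-part of an optimal solution of (1). Suppose that $R$ contains a point $(\bar x,\bar y)$ with $\bar x\in\operatorname{conv}T$ and $c\bar x+d\bar y>z^*$. Then $X$ is not fathomed by $\kappa$-cuts.*

**Proof**

The optimal solutions over $T$ satisfy all cuts. Hence the current relaxation always contains a point of value $z^*$ over each point of $\operatorname{conv}T$. We show by induction that it also contains a point of larger value over some $\bar x\in\operatorname{conv}T$. This is true initially.

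Let the next cut use the matrix $\Pi$. A linear map sends the relative interior of a convex set onto the relative interior of its image. So there is an $x'$ in the relative interior of $\operatorname{conv}T$ with $\Pi x'\in\mathbb Z^\kappa$. Write $x'=\lambda\bar x+(1-\lambda)x''$ with $0<\lambda\le1$ and $x''\in\operatorname{conv}T$. By convexity, the current relaxation contains a point over $x'$ of value greater than $z^*$. This point satisfies the cut. □

### 3.2 Lattice Framework

From now on $n$ is sufficiently large, and $C$ denotes absolute constants. Put

$$L=\ln n,\qquad \nu=\frac{n\ln L}{L},\qquad\text{so that}\qquad n^\nu=L^n.$$

Volumes are taken in the affine hull of the set concerned, and determinants in the span of the lattice. The zero lattice has determinant 1. A Euclidean ball of radius $\rho$ has volume at most $e^{4\rho^2}$ in every dimension, because $\int e^{-4|x|^2}dx\le1$.

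We use the following published results. In (F2) to (F5) the ambient dimension is at most $n$.

**(F1)** Let $\Lambda\subset\mathbb R^n$ be a Haar random lattice of determinant 1. Then $\mathbb E\sum_{v\in\Lambda\setminus\{0\}}f(v)=\int f$ for Borel $f\ge0$ (Siegel (1945)). For $1\le j<n$, the expected number of primitive sublattices of rank $j$ and determinant at most $H$ is $\gamma_jH^n$, where

$$\gamma_j=\frac1n\binom nj\prod_{i=1}^j\frac{\omega_{n-i+1}\,\zeta(i)}{\omega_i\,\zeta(n-i+1)}.$$

Here $\omega_i$ is the volume of the unit ball of $\mathbb R^i$, and $\zeta(1)$ is read as 1 (Thunder (1998); see also Kim (2020, Theorem 3)).

**(F2)** If all sublattices of a lattice $\Gamma$ have determinant at least 1, then $\sum_{v\in\Gamma}e^{-CL^2|v|^2}\le3/2$ (Regev and Stephens-Davidowitz (2024)). We use it in the following scaled form. If every sublattice $\Gamma'$ has $\det\Gamma'\ge\lambda^{\operatorname{rank}\Gamma'}$, then a subset $Y$ of a translate of $\Gamma$ with diameter at most $D$ satisfies

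$$|Y|\le2\exp(L^3D^2/\lambda^2).\tag{3}$$

**(F3)** Let $Q$ be a convex body and $\Gamma$ a full rank lattice. Let $\mu$ be the least number for which $\mu Q+\Gamma$ is the whole space. Then there is a linear map $\Phi$ onto some $\mathbb R^i$, $i\ge1$, with $\Phi\Gamma=\mathbb Z^i$ and $\operatorname{vol}\Phi(\mu Q)\le(CL^3)^i$. Moreover, if $Q\cap\Gamma=\emptyset$, then some nonzero linear form that is integer on $\Gamma$ varies by at most $CnL^3$ on $Q$ (Reis and Rothvoss (2023)).

**(F4)** For each convex body $K=-K$ there is an ellipsoid $E=-E$ with the following property. For all $\tau\ge1$, at most $e^{Cn/\tau}$ translates of $\tau E$ cover $K$, and at most $e^{Cn/\tau}$ translates of $\tau K$ cover $E$ (Pisier (1989, Chapter 7)).

**(F5)** A convex body $Q\subset\mathbb R^i$ satisfies $\operatorname{vol}(Q-Q)\le4^i\operatorname{vol}Q$ (Rogers and Shephard (1957)).

**(F6)** The unit sphere of $\mathbb R^n$ can be covered by at most $n^22^{n/2}$ caps of angular radius $45^\circ$ (Böröczky and Wintsche (2003)).

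We need one consequence of (F3). The counting argument in it is standard, see Dadush (2012).

**Lemma 3.2** *If, in (F3), the interior of $Q$ contains no point of $\Gamma$, then*
$$\operatorname{vol}\Phi Q<L^{4i}\qquad\text{and}\qquad|\Phi Q\cap\mathbb Z^i|<L^{4i}.$$

**Proof**

Every translate of $\mu Q$ meets $\Gamma$. Hence $\mu\ge1$, and some translate of $\mu Q$ contains $Q$. Let $Q'$ be its image under $\Phi$. Then $\Phi Q\subseteq Q'$ and $\operatorname{vol}Q'\le(CL^3)^i$.

Since $Q'+\mathbb Z^i=\mathbb R^i$, the body $Q'$ contains a measurable fundamental domain of $\mathbb Z^i$. Its translates by the points of $Q'\cap\mathbb Z^i$ are disjoint and lie in $2Q'$. Thus $|Q'\cap\mathbb Z^i|\le(2CL^3)^i<L^{4i}$. □

#### 3.2.1 The Set of Optimal Solutions

The next lemma supplies the set that will become the optimal solutions. Estimates of the type in (i) are due to Shapira and Weiss (2014). Part (iii) uses the ball argument of Elekes (1986). For independent random points in a ball, the corresponding threshold near $2^{n/2}$ was found by Bárány and Füredi (1988).

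**Lemma 3.3** *There are a scalar product on $\mathbb R^n$ and a set $S\subset\mathbb Z^n_+$ with the following properties, lengths and determinants being measured by that scalar product.*

*(i) Every sublattice of $\mathbb Z^n$ of rank $j$, $1\le j<n$, has determinant at least $n^{j(n-j)/(3n)}$.*

*(ii) $S$ has diameter at most $2\sqrt n$, and $2^{n/2}/8\le|S|\le2^{n/2}$.*

*(iii) $\mathbb Z^n\cap\operatorname{conv}S=S$, and every point of $S$ is a vertex of $\operatorname{conv}S$.*

*(iv) There are at most $n^22^{n/2}$ closed halfspaces, each disjoint from $\operatorname{conv}S$, that cover all but at most $n2^{n/2}$ points of $\mathbb Z^n\setminus S$.*

**Proof**

Let $\Lambda$ be as in (F1), let $\sigma$ be uniform modulo $\Lambda$, and put $\Lambda'=\Lambda+\sigma$. Let $\mathcal B$ be the ball about the origin of volume $N=2^{n/2}/4$. Its radius $\rho$ is at most $\sqrt n$, since the ball of radius $\sqrt n$ contains $[-1,1]^n$. Put $S=\Lambda'\cap\mathcal B$.

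We prove the statements in these coordinates. An affine bijection taking $\Lambda'$ onto $\mathbb Z^n$ and $S$ into $\mathbb Z^n_+$ then gives the lemma. Averaging first over $\sigma$ and then using (F1) gives, for Borel $f,g\ge0$,

$$\mathbb E\sum_{x\in\Lambda'}f(x)=\int f,\qquad \mathbb E\sum_{\substack{x,x'\in\Lambda'\\x\ne x'}}g(x,x')=\iint g.\tag{4}$$

(i) By Stirling's formula, $\omega_i=e^{O(n)}n^{-i/2}$ uniformly for $1\le i\le n$. Also $\sum_{i=1}^j(n-2i+1)=j(n-j)$. For $j\le n/2$ we obtain

$$\gamma_j\le e^{O(nj)}n^{-j(n-j)/2}\le(Cn^{-1/2})^{j(n-j)}.$$

The last bound holds for all $j$, because $\gamma_j=\gamma_{n-j}$. So the expected number of primitive sublattices violating (i) is at most $\sum_{j=1}^{n-1}(Cn^{-1/6})^{j(n-j)}=o(1)$. If any sublattice violates (i), so does the primitive sublattice with the same span.

(ii) The diameter is at most $2\rho$. By (4), $|S|$ has mean $N$ and variance $N$. Hence $N/2\le|S|\le2N$ with probability $1-o(1)$.

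(iii) The first statement holds because $\mathcal B$ is convex. If $x\in S$ is not a vertex, then $\langle x,x'\rangle\ge|x|^2$ for some other $x'\in S$. This means that $x$ lies in the ball with diameter $[0,x']$, which has volume at most $2^{-n}N$. By (4), the expected number of such pairs is at most $2^{-n}N^2=1/16$.

(iv) Let $\Theta$ be the set of centres of a fixed covering as in (F6), in a fixed order. For $x\ne0$ let $\theta(x)$ be the first $\theta\in\Theta$ with $\langle\theta,x\rangle\ge|x|/\sqrt2$. Call $x\in\Lambda'\setminus S$ *exceptional* if $\langle\theta(x),x'\rangle\ge|x|/\sqrt2$ for some $x'\in S$.

For an exceptional point write $|x|=\tau\rho$, so that $1<\tau\le\sqrt2$. The point $x'$ lies in a cap of $\mathcal B$ that is contained in a ball of radius $\rho\sqrt{1-\tau^2/2}$. Since $\tau^2(2-\tau^2)\le1$, the volume of this cap is at most

$$N2^{-n/2}(2-\tau^2)^{n/2}\le\tau^{-n}.$$

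By (4), the expected number of exceptional points is at most

$$\int_1^{\sqrt2}Nn\tau^{n-1}\tau^{-n}\,d\tau\le nN.$$

With probability at least $3/4$ there are therefore at most $4nN=n2^{n/2}$ of them.

Put $h(\theta)=\max_{x'\in S}\langle\theta,x'\rangle$. For nonexceptional $x\in\Lambda'\setminus S$ the number $\langle\theta(x),x\rangle-h(\theta(x))$ is positive. It is at least $(\sqrt2-1)\rho$ when $|x|\ge2\rho$, and only finitely many points of $\Lambda'$ have $|x|<2\rho$. So these numbers have a lower bound $\eta>0$. The halfspaces $\{x:\langle\theta,x\rangle\ge h(\theta)+\eta\}$, $\theta\in\Theta$, are as required.

The total probability of failure is at most $1/16+1/4+o(1)<1$. □

#### 3.2.2 Solid Subsets

Fix $S$ and the scalar product of Lemma 3.3. We first show that a large subset of $S$ has nearly full dimension, and then that it has large volume.

**Lemma 3.4** *An affine subspace of codimension at least $9\nu$ contains at most $e^{n/L}$ points of $S$.*

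**Proof**

The points lie in a translate of a sublattice of rank at most $n-9\nu$. By Lemma 3.3(i), each of its sublattices of rank $j$ has determinant at least $n^{3\nu j/n}=L^{3j}$. Apply (3) with $\lambda=L^3$ and $D=2\sqrt n$. The resulting bound is $2\exp(4n/L^3)\le e^{n/L}$. □

**Lemma 3.5** *Let $T\subseteq S$ with $|T|>e^{3n/L}$. Put $K=\operatorname{conv}T-\operatorname{conv}T$, $V=\operatorname{span}K$ and $\Gamma=\mathbb Z^n\cap V$. Then*

$$\frac{\operatorname{vol}K}{\det\Gamma}\ge L^{-15n}.$$

**Proof**

Translate $S$ by an integer vector so that $0\in T$. Then $T\subseteq K\cap\Gamma$. Let $E\subset V$ be the ellipsoid of (F4). The ratio in the lemma does not depend on the scalar product on $V$. In this proof we use the one for which $E$ is the ball of radius $\sqrt n$. Then $\operatorname{vol}E\ge1$, and (F4) with $\tau=1$ gives

$$\operatorname{vol}K\ge e^{-Cn}.\tag{5}$$

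By (F4) with $\tau=L^2$, there is a set $T_1\subseteq T$ with more than $e^{2n/L}$ points and diameter at most $2L^2\sqrt n$.

Choose a sublattice $\Gamma_0\subseteq\Gamma$, possibly zero, that minimizes $\det\Gamma_0/L^{5\operatorname{rank}\Gamma_0}$. This is the device behind the canonical filtration, see Grayson (1984). The minimum exists because only finitely many sublattices have determinant below a given bound. A minimizer is primitive, and comparison with the zero lattice gives

$$\det\Gamma_0\le L^{5n}.\tag{6}$$

Let $p$ be the orthogonal projection of $V$ with kernel $\operatorname{span}\Gamma_0$. The preimage in $\Gamma$ of a sublattice $\Gamma'\subseteq p\Gamma$ has determinant $\det\Gamma_0\cdot\det\Gamma'$. Minimality therefore gives $\det\Gamma'\ge L^{5\operatorname{rank}\Gamma'}$. By (3),

$$|pT_1|\le2\exp(L^3\cdot4L^4n/L^{10})\le e^{n/L}.$$

So some fibre of $p$ contains more than $e^{n/L}$ points of $S$. By Lemma 3.4, $\operatorname{rank}\Gamma_0>n-9\nu$. Hence $j=\operatorname{rank}p\Gamma$ is less than $9\nu$.

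The convex set $pK$ contains the origin and $j$ linearly independent vectors of $p\Gamma$. It is covered by at most $e^{Cn}$ translates of $pE$, which is a ball of radius $\sqrt n$. Thus

$$\det p\Gamma\le j!\operatorname{vol}(pK)\le n^{9\nu}e^{(C+4)n}=L^{9n}e^{(C+4)n}.$$

The final bound is also true if $j=0$. Together with (6) it gives $\det\Gamma\le L^{14n}e^{O(n)}$. The lemma now follows from (5). □

These two lemmas exclude the projections in the definition of solidity in different ways. A projection of small rank would concentrate too many points in one fibre. A projection of large rank would make the volume too small.

**Theorem 3.1** *Let $\ell=\lceil120\nu\rceil$ and $M=e^{3n/L}L^{8\ell}$. If $\kappa\le n-2\ell$, then every $S'\subseteq S$ with $|S'|>M$ contains a $\kappa$-solid set.*

**Proof**

Write $\operatorname{codim}T$ for the codimension of the affine hull of $T$. Choose a nonempty $T\subseteq S'$ that maximizes

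$$\varphi(T)=|T|\,L^{4\min\{\operatorname{codim}T,\,2\ell\}}.$$

Since $\varphi(T)\ge|S'|>M$, we have $|T|>e^{3n/L}$. By Lemma 3.4, $\operatorname{codim}T<9\nu<\ell$. Translate by an integer vector so that $0\in T$, and define $K,V,\Gamma$ as in Lemma 3.5.

Suppose that $T$ is not $\kappa$-solid, and let $\Pi$ be a matrix showing this. Then $\Pi V\ne\{0\}$, and $\Pi\Gamma\subseteq\mathbb Z^\kappa$ is a full rank lattice in $\Pi V$. The set $\Pi(\operatorname{conv}T)$ is a convex body in $\Pi V$ with no point of $\Pi\Gamma$ in its interior. Compose $\Pi$ with the map of Lemma 3.2. This gives a linear map $\Phi:V\to\mathbb R^i$ with $1\le i\le\kappa$ and

$$\Phi\Gamma=\mathbb Z^i,\qquad|\Phi T|<L^{4i},\qquad\operatorname{vol}\Phi(\operatorname{conv}T)<L^{4i}.\tag{7}$$

case a) Suppose $i\le\ell$. By (7), some fibre $T'\subseteq T$ of $\Phi$ has $|T'|>|T|L^{-4i}$. Its codimension is at least $\operatorname{codim}T+i$, and $\operatorname{codim}T+i\le2\ell$. Hence $\varphi(T')>\varphi(T)$, contrary to the choice of $T$.

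case b) Suppose $i>\ell$. Let $U=\ker\Phi$ and $u=\dim U=\dim V-i$. Then $u\le n-\ell$ and $u\ge n-\ell-\kappa\ge\ell$, so $u(n-u)\ge\ell n/2$. The lattice $\Gamma\cap U$ has rank $u$, and Lemma 3.3(i) gives

$$\det(\Gamma\cap U)\ge n^{\ell/6}\ge L^{20n}.$$

The body $K$ lies in the ball of radius $2\sqrt n$. Its sections parallel to $U$ therefore have $u$-dimensional volume at most $e^{16n}$. By (7) and (F5), $\operatorname{vol}\Phi K\le(4L^4)^n$. Since $\Phi\Gamma=\mathbb Z^i$, integration over the fibres of $\Phi$ yields

$$\frac{\operatorname{vol}K}{\det\Gamma}\le\operatorname{vol}(\Phi K)\,\frac{e^{16n}}{\det(\Gamma\cap U)}\le(4e^{16})^nL^{-16n}<L^{-15n}.$$

This contradicts Lemma 3.5.

Both cases are impossible, so $T$ is $\kappa$-solid. □

### 3.3 Bounds in Branch-and-Cut Framework

We can now state the main result.

**Theorem 3.2** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Some bounded feasible rational problem (1), with $n$ integer variables and one continuous variable, satisfies*

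$$2^{\,n/2-Cn(\ln\ln n)^2/\ln n}\ \le\ r_\kappa\ \le\ r_0\ \le\ 2n^2\,2^{n/2}$$

*for every integer $\kappa$ with $0\le\kappa\le n-250\,n\ln\ln n/\ln n$.*

**Proof**

Take $S$ from Lemma 3.3 and define the rational polytope

$$R=\operatorname{conv}\Big(\{(v,0):v\in S\}\ \cup\ \big\{\big(\tfrac{v+w}2,1\big):v,w\in S,\ v\ne w\big\}\Big)\subset\mathbb R^{n+1}_+.$$

The problem is to maximize $y$ over $(x,y)\in R$ with $x$ integer. By Lemma 3.3(iii), a feasible $x$ belongs to $S$ and is a vertex of $\operatorname{conv}S$. No midpoint of two distinct points of $S$ can occur in a convex combination giving a vertex, so $y=0$. Thus $z^*=0$, and the set of optimal solutions is $S\times\{0\}$.

a) *The lower bound.* We have $\kappa\le n-250\nu\le n-2\ell$. Suppose that a polyhedron $X$ contains more than $M$ points of $S$. By Theorem 3.1 it contains a $\kappa$-solid set $T\subseteq S$. For distinct $v,w\in T$, the point $((v+w)/2,1)$ lies in $R$ and has positive value. By Lemma 3.1, $X$ is not fathomed by $\kappa$-cuts. Consequently

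$$r_\kappa\ge\frac{|S|}M\ge\frac{2^{n/2}}{8M}.$$

Finally, $\ln M=3n/L+8\ell\ln L=O(n(\ln L)^2/L)$.

b) *The upper bound.* Take the halfspaces of Lemma 3.3(iv). Their subproblems have infeasible LP relaxations. Add a singleton $X_t=\{x\}$ for each integer point that they do not cover. Such a subproblem has LP value 0 if $x\in S$, and is infeasible otherwise. Hence $r_0\le(n^2+n+1)2^{n/2}\le2n^22^{n/2}$. □

For this problem, every price function (2) generated by branch-and-cut has at least $2^{n/2-o(n)}$ terms, however large the numbers $\delta(t)$ are. Yet a cover by polyhedra with no cuts gives an optimal price function with at most $2n^22^{n/2}$ affine terms.

It remains to see how much larger $\kappa$ could be. The next bound follows from branching on hyperplanes, as in Lenstra (1983).

**Theorem 3.3** *For all sufficiently large $n$ and all $0\le\kappa\le n$, every bounded feasible rational problem (1) satisfies $r_\kappa\le n^{2(n-\kappa)}$. In particular, $r_\kappa=2^{o(n)}$ if $n-\kappa=o(n/\ln n)$.*

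**Proof**

Let $W$ be the projection on the $x$-space of $\{(x,y)\in R:cx+dy>z^*\}$. It is a bounded convex set without integer points. A polyhedron disjoint from $W$ is fathomed without cuts.

Let $H$ be an affine subspace of dimension $j\ge\kappa$ spanned by integer points. We show by induction on $j$ that $H\cap\mathbb Z^n$ is covered by at most $n^{2(j-\kappa)}$ polyhedra fathomed by $\kappa$-cuts.

a) Let $j=\kappa$. A unimodular change of coordinates gives an integer $\kappa\times n$ matrix $\Pi$ such that $x\in H$ and $\Pi x\in\mathbb Z^\kappa$ imply $x\in\mathbb Z^n$. Then $cx+dy\le z^*$ is itself a $\kappa$-cut for the subproblem $X=H$.

b) Let $j>\kappa$. We may assume $W\cap H\ne\emptyset$. Shrink the closure of $W\cap H$ by the factor $1/2$ about a relative interior point. The result is a compact subset of $W$, so a small closed neighbourhood of it in $H$ is a convex body without integer points. By (F3), some nonconstant affine function on $H$, integer on $H\cap\mathbb Z^n$, varies by at most $2CnL^3$ on $W\cap H$.

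Hence $H\cap\mathbb Z^n$ is covered by two closed halfspaces of $H$ that miss $W$, together with at most $n^2-2$ hyperplanes of $H$ spanned by integer points. Apply the induction hypothesis to these hyperplanes.

Taking $H=\mathbb R^n$ proves the theorem. □

## 4 Summary

Adding cuts cannot in general make the price function generated by branch-and-cut short. For large $n$ there is a MIP that needs $2^{n/2\pm o(n)}$ subproblems without cuts, and still needs $2^{n/2\pm o(n)}$ with unlimited cuts of dimension up to $n-250\,n\ln\ln n/\ln n$. With cuts of dimension $n-o(n/\ln n)$, a subexponential number always suffices.

The lower bound concerns exact optimality, which an optimal price function must certify. Split cuts at the root can come arbitrarily close to $z^*$ (Owen and Mehrotra (2001)). The bound counts the terms generated from subproblems, and does not exclude shorter formulas obtained in other ways. The constants have not been optimized, and the proof applies only to very large $n$.

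Two questions remain. For split cuts, the worst case number of subproblems lies between $2^{n/2-o(n)}$ and $2^n$, and we do not determine the exponent. It would also be interesting to reach the lower bound of Theorem 3.2 with explicit problems of polynomial size.
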